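# Structural Stability of Symmetric Feedback Networks with Strictly Increasing Piecewise-Linear Signals, for Almost All Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lyapunov function makes a feedback network converge. It does not make the phase portrait robust. That also requires the stable and unstable manifolds of the equilibria to meet transversely. Classical proofs of transversality perturb the vector field in an infinite-dimensional function space, but a network has only finitely many parameters. We prove that these parameters suffice for piecewise-linear networks of any size.

Fix any symmetric synaptic matrix and any bounded, strictly increasing, piecewise-linear signal functions. For Lebesgue almost all positive decay rates and almost all inputs, the additive network is Morse–Smale. It is structurally stable among $C^1$ flows, including those with asymmetric synapses. The same holds for Hebbian adaptive bidirectional associative memories whose products are formed by piecewise-linear multipliers of any accuracy, for almost all positive decay rates, inputs, and multiplier offsets. Under weak noise these networks stay close to a single noise-free trajectory for exponentially long times.

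The main step is a general transversality theorem. It also shows that almost every affine perturbation of any continuous piecewise-affine vector field has only transverse connections between equilibria. The proof combines functional transcendence with a non-Archimedean maximum principle.

## I. Structural Stability with Finitely Many Parameters

A feedback network computes with its phase portrait. Sinks are memories. Stable manifolds of saddles are decision boundaries. The network is structurally stable if a small change in its equations only moves this picture by a homeomorphism.

Kosko [12] asked whether neural dynamical systems are structurally stable, with analog hardware and unmodeled biological detail in mind. He set transversality methods aside and studied the average Lyapunov function of adaptive bidirectional associative memory (ABAM) models in noise. This leaves the topological question open. The convergence theorems [4,11] do not answer it. Di Marco, Forti, and Tesi [6] found symmetric cellular networks that oscillate after arbitrarily small changes of the weights.

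Given a strict Lyapunov function, two conditions yield structural stability [16]. Equilibria must be hyperbolic, and their stable and unstable manifolds must meet transversely. These are the *Morse–Smale* conditions. Sard's theorem gives the first for almost every input [21].

The second is the hard one. Smale [19] and Kupka [13] obtain it by changing the vector field in small balls along connecting orbits. Hess and Morris [10] use this kind of genericity to study associative memories. But a network altered in a small ball is in general no longer a network. If only decay rates and inputs may change, a tangency is tested by finitely many integrals along an unknown orbit. No local reason prevents all of them from vanishing.

Transversality is automatic for chains [7]. It is generic in function space for certain rings [3]. The finite-parameter genericity results that we know are two-dimensional. They concern planar piecewise-linear fields [14] and polynomial automorphisms of $\mathbb C^2$ [2].

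We prove finite-parameter transversality in every dimension, for piecewise-linear dynamics. In the nonadaptive case the neurons and the synapses stay fixed. The symmetric matrix may be sparse, of low rank, or the result of any learning procedure. Only decay rates and inputs are chosen at random.

The idea is as follows. A connecting orbit consists of finitely many exponential arcs. If a tangency survived on a parameter set of positive measure, its exponentials would satisfy too many algebraic relations. Ax's method [1] and Deligne's Hodge theory [5] supply a valuation in which few of these exponentials can have equal size. A maximum principle shows that a tangency forces more equalities than the valuation allows.

The hypotheses matter. We do not treat exactly analytic sigmoids, exact products in the Hebb law, or shunting dynamics. The structural stability theorem excludes signal functions with flat pieces. It gives no numerical bound on the tolerated perturbation.

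## II. Polygonal BAM and ABAM Models

Call a continuous map $f:\mathbb R^N\to\mathbb R^N$ *polygonal* if $\mathbb R^N$ is a locally finite union of closed convex $N$-dimensional polyhedra, with disjoint interiors, on each of which $f$ is affine. These polyhedra are the *cells*. The *walls* of a cell are the hyperplanes that contain its facets. Write $J_\sigma$ for the Jacobian of $f$ on the cell $\sigma$. We study

$$\dot z=F(z)=f(z)-\operatorname{diag}(a)z+I,\qquad \lambda=(a,I)\in\mathbb R^{2N}. \tag{1}$$

A *polygonal signal function* is a bounded, strictly increasing polygonal function on $\mathbb R$. Linear interpolation of the logistic function on any uniform grid is an example.

The first model is the additive network

$$\dot x_i=-a_ix_i+\sum_j m_{ij}S_j(x_j)+I_i,\qquad M=M^T. \tag{2}$$

It includes the Hopfield circuit, after rescaling by the capacitances. It includes the bidirectional associative memory (BAM), where $M$ is block off-diagonal.

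The second model learns. It forms products from piecewise-linear squarers, as a quarter-square multiplier does. Fix a mesh $\Delta>0$. Let $\Phi'$ be the linear interpolant of $u^2$ on $\Delta\mathbb Z$, with antiderivative $\Phi$. Put

$$Q(r,s,m)=\frac18\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,\Phi(m+\epsilon r+\epsilon's).$$

Since $0\le\Phi'(u)-u^2\le\Delta^2/4$, the partial derivatives $Q_1,Q_2,Q_3$ differ from $sm,\ rm,\ rs$ by at most $\Delta^2/16$. The *polygonal ABAM* is

$$\dot x_i=-a_ix_i+\sum_j\big[Q_1(S_i,S_j,m_{ij})+\alpha_{ij}m_{ij}+\gamma_{ij}S_j\big]+I_i, \tag{3}$$

$$\dot y_j=-a_jy_j+\sum_i\big[Q_2(S_i,S_j,m_{ij})+\beta_{ij}m_{ij}+\gamma_{ij}S_i\big]+I_j, \tag{4}$$

$$\dot m_{ij}=-a_{ij}m_{ij}+Q_3(S_i,S_j,m_{ij})+\alpha_{ij}S_i+\beta_{ij}S_j+I_{ij}. \tag{5}$$

Here $i$ and $j$ index two disjoint neural fields, $S_i=S_i(x_i)$, and $S_j=S_j(y_j)$. The constants $\alpha_{ij},\beta_{ij},\gamma_{ij}$ are *multiplier offsets*. Take zero offsets, $I_{ij}=0$, and $a_{ij}=1$. Then the limit $\Delta\to0$ is the additive signal Hebbian ABAM of [12]. Learning need not be slow or weak.

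Both models have the form (1) with

$$f(z)=(\nabla H)(S(z)). \tag{6}$$

The map $S$ acts coordinatewise and is the identity on synaptic coordinates. For (2), $H(s)=\frac12s^TMs$. For (3)–(5),

$$H=\sum_{i,j}\big[Q(s_i,s_j,m_{ij})+\alpha_{ij}s_im_{ij}+\beta_{ij}s_jm_{ij}+\gamma_{ij}s_is_j\big].$$

Suppose all decay rates are positive. Let $u$ be the vector of neuronal activations. Bounded signals give positive constants $c,C$ with

$$u\cdot\dot u\le-c|u|^2+C|u|(1+|m|),\qquad m\cdot\dot m\le-c|m|^2+C|m|,$$

where $m$ is absent in (2). So $|u|^2+\kappa|m|^2$ decreases outside a bounded set when $\kappa$ is large. Fix a solid ellipsoid $E$ about the origin such that $F$ points strictly inward on $\partial(rE)$ for every $r\ge1$.

The field $F$ has corners, so we must say which perturbations are allowed. A *$(\Lambda,\varepsilon)$-perturbation* is a field $G$, defined near $4E$, with three properties:

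- $G$ is $\Lambda$-Lipschitz and generates a $C^1$ flow.
- $|G-F|<\varepsilon$ on $4E$.
- At distance more than $\varepsilon$ from the cell boundaries, $G$ is $C^1$ and $|DG-DF|<\varepsilon$.

We call $F$ *structurally stable* if for all $\Lambda,\eta>0$ there is an $\varepsilon>0$ with the following property. For each $(\Lambda,\varepsilon)$-perturbation $G$, some topological embedding $E\to\mathbb R^N$ within $\eta$ of the identity carries forward orbits of $F$ onto forward orbits of $G$, preserving their direction.

Rounding the corners of the signal functions is such a perturbation. Section III shows that asymmetric weight errors and small smooth unmodeled terms are too.

**Example.** Some parameters must be excluded, even among those with hyperbolic saddles. In (2) take three neurons with

$$a_i=1,\quad I_i=0,\quad m_{ii}=0,\quad m_{12}=-1,\quad m_{13}=m_{23}=2.$$

Let $S_1=S_2$ be odd, with slope $1/2$ on $[0,1]$ and slope $2$ on $[1,3]$. Let $S_3$ be odd, with slope $1$ on $[0,2]$ and slope $1/32$ on $[2,18]$.

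The plane $x_1=x_2$ is invariant and carries a cooperative system. In this plane the origin is a saddle, $(2,2,10)$ is a sink, and no equilibrium lies between them. So a monotone orbit joins them. The eigenvalue across the plane is $-1/2$ at the origin and $+1$ at $(2,2,10)$. The orbit thus joins two saddles that each have one unstable direction. It cannot be transverse.

## III. Polygonal Flows and Their Eigenvalues

Put $A_\sigma=J_\sigma-\operatorname{diag}(a)$. When $A_\sigma$ is invertible, write $F(z)=A_\sigma(z-p_\sigma)$ on $\sigma$. The point $p_\sigma$ need not lie in $\sigma$.

Call $\lambda$ *regular* if, for every $\sigma$, the matrix $A_\sigma$ has no eigenvalue on the imaginary axis and $p_\sigma$ lies on no wall of $\sigma$. Almost every $\lambda$ is regular. Indeed, there are countably many cells. A common shift of the $a_i$ shifts all eigenvalues, and $I\mapsto p_\sigma$ is an affine bijection. For regular $\lambda$ every equilibrium is hyperbolic and interior to a cell.

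The finiteness of switching in the next lemma is known [20]. We include a proof.

**Regularity Lemma.** For regular $\lambda$, every orbit meets the cell boundaries at a discrete set of times. The flow is $C^1$, and its derivative solves the piecewise-constant variational equation.

**Proof.** Suppose $z(t)=P_k(t)+O(t^{k+1})$ as $t\downarrow0$, with $P_k$ a polynomial of degree at most $k$. This holds for $k=0$. A polynomial curve stays in one cell $\sigma$ for small $t\ge0$. Since $F$ is locally Lipschitz, the same estimate holds at order $k+1$ with

$$P_{k+1}(t)=z(0)+\int_0^tA_\sigma(P_k-p_\sigma).$$

Some cell $\sigma$ serves for infinitely many $k$. Then the $P_k$ are the Taylor polynomials of the solution $z^\sigma$ of the affine equation of $\sigma$. Comparing first nonzero Taylor coefficients shows that $z^\sigma$ obeys each defining inequality of $\sigma$ for small $t\ge0$. So $z=z^\sigma$ there.

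Let $\ell z=\theta$ be a wall of $\sigma$. At no point of this wall do the derivatives

$$\ell A_\sigma^j(z-p_\sigma),\qquad 1\le j\le N, \tag{7}$$

all vanish. Otherwise the Cayley–Hamilton theorem and the invertibility of $A_\sigma$ give $\ell p_\sigma=\theta$. Hence $z(t)$ is interior to $\sigma$ for small $t>0$. Reversing time completes the first claim.

The difference of two nearby solutions obeys a linear equation with bounded coefficients. As the initial points merge, the coefficients converge to $DF(z(t))$ at almost every time. Dominated convergence and Gronwall's inequality give differentiability, and likewise continuity of the derivative. Q.E.D.

Now let $G$ be continuous, and on each cell smooth and $C^N$-close to $F$ near $4E$. A Lipschitz function has zero derivative almost everywhere on its zero set. So if an orbit of $G$ spent positive time on a facet, the first $N$ Lie derivatives of $\ell$ would vanish together at some point of that facet. By (7) and compactness they do not. Thus $G$ has a $C^1$ flow. This covers the weight errors and unmodeled terms mentioned above.

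Call $J_{ij}J_{ji}$, for $i\ne j$, the *loop gains* of a matrix $J$. Call $J$ *connected* if the pairs with nonzero loop gain form a connected graph on $\{1,\dots,N\}$. Call $J$ and $J'$ *distinguishable* if they differ in some loop gain, or if the diagonal entries of $J-J'$ are not all equal.

**Spectral Lemma.** Let $J$ be connected. Regard $A=J-\operatorname{diag}(a)$ as a matrix over the field $\mathbb C(a)$.

(a) The eigenvalues of $A$ are distinct, and their Galois group is the full symmetric group.

(b) For three distinct eigenvalues, the ratio $(\mu_1-\mu_3)/(\mu_2-\mu_3)$ is not constant.

(c) Let $J'$ be connected and distinguishable from $J$, and put $A'=J'-\operatorname{diag}(a)$. Then any $r$ eigenlines of $A$ and any $N-r$ eigenlines of $A'$ together span the whole space.

**Proof.** For large $R$ consider the set of $a\in\mathbb C^N$ with $|a_i-a_j|>R$ for all $i\ne j$. It is connected, because any path with distinct coordinates can be dilated into it. On this set the Gershgorin discs are disjoint. They label the eigenvalues as single-valued functions.

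Take a pair $\{i,j\}$ with nonzero loop gain. Set $a_j=0$ and let $a_i=\xi$ range over a large fixed disc. Send the other $a_l$ far away and far apart. Their $N-2$ eigenvalues stay in separate discs. The other two tend uniformly to the eigenvalues of the $2\times2$ block. Their squared difference is holomorphic in $\xi$ and tends to

$$\delta(\xi)=(\xi-J_{ii}+J_{jj})^2+4J_{ij}J_{ji}. \tag{8}$$

This polynomial has two simple zeros. By Hurwitz's theorem the squared difference has simple zeros near them. Continuation around one such zero exchanges the eigenvalues $i,j$ and fixes the rest. Transpositions along a connected graph generate the symmetric group. This proves (a).

Suppose the ratio in (b) is a constant $\rho$. Exchanging $\mu_1,\mu_2$ gives $\rho^2=1$. Hence $\rho=-1$ and $2\mu_3=\mu_1+\mu_2$. Exchanging $\mu_1,\mu_3$ in this equation then gives $\mu_1=\mu_3$, a contradiction.

For (c), exchange $J$ and $J'$ if necessary. Then some pair with nonzero loop gain in $J$ has different polynomials (8) for $J$ and $J'$. When all loop gains agree, this uses connectedness. So some zero of the first polynomial is not a zero of the second. The corresponding loop transposes two eigenvalues of $A$ and fixes all those of $A'$.

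The automorphisms that fix the eigenvalues of $A'$ induce a normal subgroup of the symmetric group in (a). This subgroup contains a transposition, so it is the whole group. Given $N-r$ eigenlines of $A'$, some $r$ eigenlines of $A$ complete them to a basis. The automorphisms carry these $r$ lines to any other $r$ eigenlines of $A$. Q.E.D.

## IV. The Valuation Lemma and the Transversality Theorem

Let $\lambda$ range over a complex polydisc. Let $\mathbb M$ be an algebraic closure of the field of meromorphic functions on it. Let $\mathbb F$ be the algebraic closure of $\mathbb C(\lambda)$ in $\mathbb M$. The partial derivatives in $\lambda$ extend to $\mathbb M$, and their common constants are $\mathbb C$.

We write valuations multiplicatively, with values in an ordered group. Thus $|xy|=|x||y|$ and $|x+y|\le\max(|x|,|y|)$. A valuation is *trivial on* $\mathbb F$ if every nonzero element of $\mathbb F$ has size $1$. In this section bars always denote a valuation.

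**Valuation Lemma.** Let $\Gamma$ be a finitely generated additive group of holomorphic functions on the polydisc. There is a valuation of $\mathbb M$, trivial on $\mathbb F$, with the following property. Suppose $u_\alpha\in\Gamma$, $|e^{u_\alpha}|=1$, and $\rho_\alpha\in\mathbb F$. Then for every partial derivative $\partial$,

$$\sum_\alpha\rho_\alpha u_\alpha=0\quad\Longrightarrow\quad\sum_\alpha(\partial\rho_\alpha)\,u_\alpha=0. \tag{9}$$

**Proof.** Choose a maximal family $w_1,\dots,w_d\in\Gamma$ that is linearly independent over $\mathbb Q$ modulo constants. Put $Y_i=e^{w_i}$. Consider the Kähler differentials $\omega_i=dY_i/Y_i-dw_i$.

*Step 1: the $\omega_i$ are linearly independent in $\Omega_{\mathbb M/\mathbb F}$.* This is Ax's argument [1]. Work first in $\Omega_{\mathbb M/\mathbb C}$. The Lie derivative of $\omega_i$ along each $\partial$ is $d(\partial Y_i/Y_i-\partial w_i)=0$. So a shortest linear relation, with one coefficient equal to $1$, has constant coefficients $b_i$. It says that $\sum b_i\,dY_i/Y_i$ is exact.

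Take residues on a smooth projective model of $\mathbb C(w,Y)$. We get $\sum b_i\operatorname{div}Y_i=0$. The divisors are then also dependent over $\mathbb Z$. So a nontrivial monomial in the $Y_i$ is constant, contrary to the choice of the $w_i$.

A relation in $\Omega_{\mathbb M/\mathbb F}$ lifts to $\sum b_i\omega_i=\sum g_j\,d\lambda_j$ in $\Omega_{\mathbb M/\mathbb C}$. Contraction with $\partial/\partial\lambda_j$ gives $g_j=0$. So all $b_i$ vanish.

*Step 2: choice of the valuation.* For $c\in\mathbb F^d$ put $\eta(c)=\sum c_i\,dY_i/Y_i$. Let

$$\mathcal K=\Big\{c\in\mathbb F^d:\ \sum c_iw_i\in\mathbb F\Big\}.$$

For $c\in\mathcal K$ we have $\eta(c)=\sum c_i\omega_i$ in $\Omega_{\mathbb M/\mathbb F}$. By Step 1, a basis of $\mathcal K$ gives forms that are independent over $\mathbb M$. Let $r$ be the transcendence degree of $\mathbb F(Y)$ over $\mathbb F$. Extend the basis to vectors $c^1,\dots,c^r\in\mathbb F^d$ with

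$$\omega=\eta(c^1)\wedge\dots\wedge\eta(c^r)\ne0.$$

We claim there is an additive valuation $\nu:\mathbb F(Y)^\times\to\mathbb Z^r$, trivial on $\mathbb F$, such that

$$\text{the vectors }\ \sum_ic^k_i\,\nu(Y_i),\quad 1\le k\le r,\ \text{ are independent in }\mathbb F^r. \tag{10}$$

If $r=0$, take the trivial valuation. Otherwise the claim follows from Deligne's theory, by a known argument (compare [8,15]).

The field $\mathbb F$ is algebraically closed, of characteristic zero and of the cardinality of the continuum. So we may identify it abstractly with $\mathbb C$. Take a smooth projective model $\bar X$ of $\mathbb F(Y)$, and a simple normal crossing divisor $D$ containing all zeros and poles of the $Y_i$. Put $X=\bar X\setminus D$. We use three facts from [5, §§2.3, 3.1, 3.2]:

1. Global $r$-forms with logarithmic poles on $D$ inject into $H^r(X)$.
2. If all $r$-fold residues of such a form vanish, its class lies in the weight subspace $W_{2r-1}H^r(X)$.
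3. Algebraic maps are strictly compatible with weights, and $H^r$ of an algebraic torus is pure of weight $2r$.

The form $\omega$ is pulled back from a torus by $(Y_1,\dots,Y_d)$. By facts 1 and 3, its class is not in $W_{2r-1}$. By fact 2, it has a nonzero residue at some point where $r$ branches of $D$ meet.

Use the equations of these branches as local coordinates. Each $Y_i$ is a unit times a monomial. Let $\nu$ be the lexicographic order of vanishing, so that $\nu(Y_i)$ is the exponent of this monomial. The residue is the determinant of the vectors in (10). This proves the claim. Extend $\nu$ to $\mathbb M$ by Chevalley's theorem and write it multiplicatively.

*Step 3: proof of (9).* Write $u_\alpha=\sum_iq_{\alpha i}w_i+\text{constant}$, with rational $q_{\alpha i}$. The condition $|e^{u_\alpha}|=1$ says $\sum_iq_{\alpha i}\nu(Y_i)=0$.

Put $c_i=\sum_\alpha\rho_\alpha q_{\alpha i}$. Then $\sum c_i\nu(Y_i)=0$. The relation $\sum\rho_\alpha u_\alpha=0$ puts $c$ in $\mathcal K$. By (10), $c=0$. Hence

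$$\sum_\alpha\rho_\alpha\,\partial u_\alpha=\sum_i c_i\,\partial w_i=0.$$

Subtract this from the derivative of $\sum\rho_\alpha u_\alpha=0$. Q.E.D.

We can now prove the main result. It assumes no symmetry and no Lyapunov function.

**Transversality Theorem.** Let $f$ be polygonal, and assume:

(C) Every $J_\sigma$ is connected.

(D) If two cells have more than one common point, their Jacobians are equal or distinguishable.

Then Lebesgue almost every $\lambda=(a,I)$ is regular, and the stable and unstable manifolds of the equilibria of (1) meet transversely.

**Proof.** *Step 1: a tangency solves a finite analytic system.* Let $\lambda$ be regular. Suppose a nonconstant orbit joins two equilibria, possibly equal, and is not transverse.

Its two ends lie inside cells. By the Regularity Lemma, the affine formula for $F$ changes finitely often along it. The formula changes at least once, since a hyperbolic affine system has no nonconstant bounded orbit.

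Let $z_0,\dots,z_K$ be the switching points. They divide the orbit into arcs $0,\dots,K+1$, with $z_k$ between arcs $k$ and $k+1$. On arc $k$ write $F(z)=A_k(z-p_k)$. For $1\le k\le K$ the arc lasts a time $t_k>0$.

At $z_k$ record the cell left, the cell entered, and a wall $\ell_kz=\theta_k$ of the first cell that contains $z_k$. The two cells have different Jacobians, by continuity of $f$. If they have only one common point $\zeta_k$, call $z_k$ a *corner*. These records form the *itinerary*. There are countably many itineraries. Tangential crossings, and crossings of several walls at once, are allowed.

Some nonzero row vector annihilates the tangent spaces of both invariant manifolds. Transport it by the adjoint equation, and let $\psi_k$ be its value at $z_k$. Let $v_k$ be the velocity there. Then

$$v_k=A_k(z_k-p_k)=A_{k+1}(z_k-p_{k+1}),\qquad \ell_kz_k=\theta_k,\qquad z_k=\zeta_k\ \text{at corners}, \tag{11}$$

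$$v_k=e^{t_kA_k}v_{k-1},\qquad \psi_k=\psi_{k-1}e^{-t_kA_k}\qquad(1\le k\le K), \tag{12}$$

$$\psi_0A_0^jv_0=0,\qquad\psi_KA_{K+1}^jv_K=0\qquad(0\le j<N). \tag{13}$$

To see (13), note that along arc $0$ the tangent space of the unstable manifold is the unstable subspace of $A_0$. This subspace is invariant and contains $v_0$. The last arc is similar.

Fix an itinerary. Let $Z$ be the set of real solutions $(\lambda,t,z,v,\psi)$ of (11)–(13) with all $A_k$ invertible, all $t_k>0$, and $\psi_0\ne0$. It suffices to prove that $Z$ projects to a null set of $\lambda$.

Suppose it does not. The real analytic set $Z$ is a countable union of analytic submanifolds. By Sard's theorem, the projection is a submersion at some point of one of them. So (11)–(13) has a solution that is analytic in $\lambda$ on an open set.

Extend this solution to a small complex polydisc about a real point. By the Spectral Lemma we can choose the polydisc so that each $A_k$ has distinct, nonzero, holomorphic eigenvalues $\mu_{kj}$. Let $\Pi_{kj}$ be the rank-one eigenprojections. The entries of $A_k$, $p_k$, and $\Pi_{kj}$ lie in $\mathbb F$.

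Apply the Valuation Lemma to the group generated by the functions $\mu_{kj}t_k$. Let $\|\cdot\|$ be the largest size of an entry of a vector. Matrices over $\mathbb F$ do not increase this norm, and invertible ones preserve it. The element $\theta_k-\ell_kp_k$ of $\mathbb F$ depends on $I$, so it is not zero. Therefore

$$\|v_k\|=\|z_k-p_k\|\ge|\theta_k-\ell_kp_k|=1. \tag{14}$$

*Step 2: no complete cancellation occurs at a switching point.* Define the *modal pairings*

$$c_{kj}=\psi_k\Pi_{kj}v_k=\psi_{k-1}\Pi_{kj}v_{k-1}.$$

The two expressions agree by (12). On the two infinite arcs use the expression that is defined. The pairings on those arcs vanish by (13). Since $\psi_kv_k$ does not depend on $k$,

$$\sum_jc_{kj}=0\quad\text{for every }k. \tag{15}$$

We claim that for $0\le k\le K$,

$$\max_j\max\big(|c_{kj}|,|c_{k+1,j}|\big)=\|\psi_k\|\,\|v_k\|. \tag{16}$$

The left side is at most the right side.

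Suppose first that $z_k$ is a corner. Then $v_k=f(\zeta_k)-\operatorname{diag}(a)\zeta_k+I$ has entries in $\mathbb F$. The $\Pi_{kj}$ are algebraic over $\mathbb C(a)$, while the inputs are algebraically independent over $\mathbb C(a)$. So no $\Pi_{kj}v_k$ vanishes. These $N$ vectors form a basis of $\mathbb F^N$. Thus $\max_j|c_{kj}|=\|\psi_k\|$ and $\|v_k\|=1$.

Suppose next that $z_k$ is not a corner. Scale $\psi_k$ and $v_k$ to norm $1$. Reduce them to nonzero vectors $\bar\psi,\bar v$ over the residue field, which contains $\mathbb F$. If (16) fails, then $\bar\psi$ annihilates both

$$U=\operatorname{span}_j\Pi_{kj}\bar v\qquad\text{and}\qquad U'=\operatorname{span}_j\Pi_{k+1,j}\bar v.$$

Both spaces contain $\bar v$. So $U\cap U'\neq0$, and $U+U'$ is not the whole space. But $U$ and $U'$ are spanned by eigenlines of $A_k$ and $A_{k+1}$. By (D) and part (c) of the Spectral Lemma, they are independent if $\dim U+\dim U'\le N$, and they span otherwise. This contradiction proves (16).

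*Step 3: a maximum principle.* Multiply all the $\psi_k$ by one element of $\mathbb M$ so that

$$\max_k\|\psi_k\|\,\|v_k\|=1. \tag{17}$$

Then every $|c_{kj}|\le1$. Call mode $j$ of arc $k$ *heavy* if $|c_{kj}|=1$. By (16) heavy modes exist. They occur only on finite arcs.

For a heavy mode,

$$1=|\psi_k\Pi_{kj}v_k|\le\|\psi_k\|\,\|\Pi_{kj}v_k\|\le\|\psi_k\|\,\|v_k\|\le1.$$

So $\|\Pi_{kj}v_k\|=\|v_k\|$. Likewise $\|\Pi_{kj}v_{k-1}\|=\|v_{k-1}\|$. By (12),

$$|e^{\mu_{kj}t_k}|=\|v_k\|\big/\|v_{k-1}\|\qquad\text{for every heavy mode.} \tag{18}$$

Suppose arc $k$ has three heavy eigenvalues $\mu_1,\mu_2,\mu_3$. Put $u_1=(\mu_1-\mu_3)t_k$ and $u_2=(\mu_2-\mu_3)t_k$. By (18), $|e^{u_1}|=|e^{u_2}|=1$. Also $u_1-\rho u_2=0$, where $\rho=(\mu_1-\mu_3)/(\mu_2-\mu_3)$. By (9), every partial derivative of $\rho$ vanishes. This contradicts part (b) of the Spectral Lemma.

By (15), no arc has exactly one heavy mode. So each arc has none or exactly two. Call the arc heavy in the second case.

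*Step 4: a run of heavy arcs takes no time.* Put $g_k=\sum_jc_{kj}/\mu_{kj}$. On an arc that is not heavy, $|g_k|<1$.

On a heavy arc let $\mu_k,\mu_k'$ be the two heavy eigenvalues, and let $c$ be the pairing of $\mu_k$. By (15), $g_k$ equals $c\,(1/\mu_k-1/\mu_k')$ plus terms of size less than $1$. So $|g_k|=1$.

Equation (11) gives $g_k=\psi_k(z_k-p_k)$ and $g_{k+1}=\psi_k(z_k-p_{k+1})$. Hence

$$|g_{k+1}-g_k|=|\psi_k(p_k-p_{k+1})|\le\|\psi_k\|.$$

If exactly one of the two arcs at $z_k$ is heavy, it follows that $\|\psi_k\|\ge1$. Then (14) and (17) force $\|v_k\|=1$.

Take a maximal run $\mathcal R$ of consecutive heavy arcs. The velocity has norm $1$ at both of its ends. Put

$$u=\sum_{k\in\mathcal R}\mu_kt_k,\qquad u_k=(\mu_k-\mu_k')t_k,\qquad\rho_k=\frac{\mu_k}{\mu_k-\mu_k'}.$$

By (18), $|e^{u_k}|=1$. The product of (18) over the run telescopes, so $|e^u|=1$. Moreover $u-\sum\rho_ku_k=0$.

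Apply (9) with the derivative $\partial=-\sum_i\partial/\partial a_i$. Lowering all decay rates equally raises all eigenvalues equally. So $\partial\mu_k=\partial\mu_k'=1$, and $\partial\rho_k=1/(\mu_k-\mu_k')$. We obtain

$$0=\sum_{k\in\mathcal R}(\partial\rho_k)\,u_k=\sum_{k\in\mathcal R}t_k.$$

But every $t_k$ is positive at real parameter values. This contradiction shows that $Z$ projects to a null set. Q.E.D.

We shall also add a linear term $Wz$ to $f$ and vary $W$. This does not change the itineraries. With $W$ among the unknowns, the sets $Z$ are still countable unions of compact sets. So the exceptional parameters lie in a Borel set whose slices are null whenever (C) and (D) hold. Fubini's theorem then applies jointly to $(W,a,I)$.

**Affine Perturbation Corollary.** Let $f$ be any polygonal vector field. For almost every matrix $W$ and vector $I$, the equilibria of $\dot z=f(z)+Wz+I$ are hyperbolic, and their stable and unstable manifolds meet transversely. If $f$ is a gradient, this also holds for almost every symmetric $W$ and vector $I$.

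**Proof.** Absorb the diagonal of $W$ into $a$. The loop gains are $(J_{ij}+W_{ij})(J_{ji}+W_{ji})$. For almost every $W$ none of them vanishes. Also, two cells then have equal loop gains only if these agree as polynomials in $W$. In both cases of the corollary, this forces their Jacobians to agree off the diagonal.

So Jacobians that are not distinguishable differ by a scalar matrix. If the scalar is nonzero, the two affine formulas agree at just one point, and the cells share at most that point. Thus (C) and (D) hold. Q.E.D.

## V. The Structural Stability Theorem

**Structural Stability Theorem.** Fix polygonal signal functions.

(a) Fix any symmetric matrix $M$. For almost all positive decay rates and almost all inputs, the network (2) is Morse–Smale and structurally stable.

(b) Fix any mesh $\Delta>0$. For almost all positive decay rates, inputs, and multiplier offsets, the polygonal ABAM (3)–(5) is Morse–Smale and structurally stable.

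Here Morse–Smale means that the flow is $C^1$, that its nonwandering set consists of finitely many hyperbolic equilibria, and that their stable and unstable manifolds meet transversely. Structural stability is meant in the sense of Section II.

**Proof.** *Transversality for (2).* Suppose first that the graph of $M$ is connected. The cells are boxes. The loop gains are $m_{ij}^2s_is_j$, where $s_i>0$ is the slope of $S_i$ on the box. So (C) holds.

Two boxes with more than one common point have the same interval in some coordinate. So they share one slope. If all their loop gains agree, connectedness makes all their slopes agree. So (D) holds.

If the graph is not connected, the flow is the product of the flows of its components. Hyperbolicity and transversality pass to products.

*Transversality for (3)–(5).* Join $x_i$, $y_j$, and $m_{ij}$ in a triangle for every $i,j$. The resulting graph is connected, and each edge $\{k,l\}$ carries its own offset $b_{kl}$. By (6), the off-diagonal Jacobian entries vanish off this graph. On an edge the loop gain is

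$$(h_{kl}+b_{kl})^2s_ks_l,$$

where $h_{kl}$ and the slopes depend only on the cell.

For almost all offsets these gains are nonzero, so (C) holds. For almost all offsets, moreover, two cells have equal gains only if $h_{kl}$ and $s_ks_l$ agree on every edge. Synaptic slopes equal $1$, so then all slopes agree. Hence the Jacobians agree off the diagonal. Condition (D) follows as in the corollary. The offsets leave the cells fixed and enter (11)–(13) continuously, so the remark on Fubini's theorem applies to them too.

*The nonwandering set.* Use the Cohen–Grossberg–Kosko Lyapunov function [4,12]

$$L(z)=-H(S(z))+\sum_k\int_0^{z_k}S_k'(\theta)(a_k\theta-I_k)\,d\theta.$$

It is continuous. Outside a discrete set of times, $\dot L=-\sum_kS_k'\dot z_k^2$. So $L$ strictly decreases along nonconstant orbits, and every nonwandering point is an equilibrium. The equilibria are isolated and lie in $E$, so they are finite in number. Thus the flow is Morse–Smale.

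*Structural stability.* We use the theorem of Palis and Smale [16], in the $C^1$ form of [18]. A $C^1$ Morse–Smale field on a closed manifold is topologically equivalent to every sufficiently $C^1$-close field, by a homeomorphism close to the identity.

Our field is not $C^1$. Hart's averaging device [9] repairs this. Let $\varphi^t$ be the flow of $F$, and set

$$\Psi_F(z)=\frac1\tau\int_0^\tau\varphi^t(z)\,dt,\qquad z\in4E.$$

For small $\tau$ the map $\Psi_F$ is $C^1$-close to the identity. It therefore embeds $4E$, and its image contains $3E$. Since $D\Psi_F\cdot F=(\varphi^\tau-\mathrm{id})/\tau$, it carries $F$ to the $C^1$ field

$$X_F=\frac{\varphi^\tau-\mathrm{id}}{\tau}\circ\Psi_F^{-1}. \tag{19}$$

Given $\Lambda$, fix $\tau$ so small that the same construction works for all $(\Lambda,\varepsilon)$-perturbations with small $\varepsilon$. Also require that $\Psi_F(E)$ lie in the interior of $2E$, and that $X_F$ point inward on $\partial(rE)$ for $1\le r\le3$.

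We claim that the flow of a $(\Lambda,\varepsilon)$-perturbation $G$ tends to $\varphi^t$ in $C^1$ on $[0,\tau]\times4E$, uniformly in $G$, as $\varepsilon\to0$. Gronwall's inequality gives uniform convergence.

For the derivatives, consider the time in $[0,\tau]$ that an orbit of $F$ spends within distance $\rho$ of the cell boundaries. This time is upper semicontinuous in the initial point. It decreases to $0$ with $\rho$, by the Regularity Lemma. Dini's theorem makes the decrease uniform on $4E$. Outside these times the two variational equations have coefficients within $\varepsilon$ of each other, once $\varepsilon$ is small. During these times the Lipschitz constants bound the growth of variations. A second use of Gronwall's inequality proves the claim.

By (19), $X_G\to X_F$ in $C^1(3E)$. Cap $3E$ with a disc on which the flow runs out of a single hyperbolic source. This extends $X_F$ to a $C^1$ Morse–Smale field on the $N$-sphere. Extend $X_G$ by interpolating it to $X_F$ on $3E\setminus2E$.

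For small $\varepsilon$ the Palis–Smale theorem gives an equivalence $h$ close to the identity. The map $\Psi_G^{-1}\circ h\circ\Psi_F$ on $E$ is the required embedding. Q.E.D.

## VI. RABAM Shadowing: Noisy Trajectories Follow Noise-Free Trajectories

Kosko's random ABAM (RABAM) models add a scaled Brownian motion to every neuron and synapse [12]. For the present networks they read

$$dz_k=F_k(z)\,dt+\sqrt{T_k(t)}\,dB_k, \tag{20}$$

with deterministic temperatures $0\le T_k(t)\le T$.

Does noise change the course of a computation? Gronwall's inequality only bounds the error by a quantity that grows exponentially with time. Transversality removes this growth.

**Shadowing Corollary.** Let $F$ be one of the Morse–Smale networks of the Structural Stability Theorem. There are constants $C,\delta_0>0$ with the following property. Let $z(t)$ solve (20) with $z(0)\in E$. Let $0<\delta\le\delta_0$, and let $n$ be a positive integer. With probability at least

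$$1-2Nn\,e^{-\delta^2/2T},$$

some noise-free trajectory $z^*$ satisfies

$$|z(t)-z^*(t)|\le C\delta\qquad\text{for all }0\le t\le n.$$

**Proof.** Apply the exponential martingale inequality to each coordinate on each interval $[l,l+1]$, $0\le l<n$. With the stated probability, the noise accumulated since time $l$ never exceeds $\delta$ on any of them.

Gronwall's inequality then gives $|z(l+s)-\varphi^s(z(l))|\le C_1\delta$ for $0\le s\le1$, provided $z(l)\in E$. The set $\varphi^1(E)$ lies in the interior of $E$. So for small $\delta_0$, induction keeps every $z(l)$ in $E$.

Let $g$ be the time-one map of the flow on the sphere constructed above. It is a Morse–Smale diffeomorphism, hence structurally stable. Structurally stable diffeomorphisms have the Lipschitz shadowing property [17, §2.2]: if $\operatorname{dist}(g(\xi_l),\xi_{l+1})\le d$ for all $l$, and $d$ is small, then some orbit of $g$ stays within a fixed multiple of $d$ of the sequence $\xi_l$.

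Apply this to $\xi_l=\Psi_F(z(l))$, continued in both directions by true orbits. Pull the shadowing orbit back by $\Psi_F$, and use Gronwall's inequality between integer times. Q.E.D.

The initial point of $z^*$ depends on the noise path. It must, because noise can decide between two memories near a decision boundary. But $C$ does not depend on $n$. For times exponentially long in $1/T$, all the neuronal and synaptic noise acts, up to an error $C\delta$, as one small change in the initial state.
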